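# Every greedy iteration for nearly the cost of one: Stochastic objectives with monotone submodular realizations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the greedy algorithm for a monotone submodular function $F(S)=\mathbb E_z[f(S;z)]$ on $n$ elements, where $f$ takes values in $[0,1]$. Jawanpuria, Mishra and Gurumoorthy treat each of its $k$ iterations as a best-arm identification problem. They spend $\tilde O(nk^3/\nu^2)$ calls to $f$ to keep the total selection error at order $\nu$.

We show that these $k$ problems can be solved together at nearly the worst-case cost of one. We assume that every realization $f(\cdot;z)$ is monotone and submodular and can be evaluated repeatedly, also on infeasible sets. With high probability, *every* iteration of our algorithm comes within $\epsilon\max\{g^*,1/k\}$ of the best available gain $g^*$. For $\epsilon=\nu/3$, these errors sum to at most $\nu$. The whole run uses $\tilde O(k/\epsilon^2)$ samples and $\tilde O(n/\epsilon^2)$ calls. Up to logarithms, both amounts are necessary in the worst case for the first iteration alone.

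The result extends to element costs and arbitrary down-closed constraints. A version for sums of $m$ monotone submodular functions nearly attains Wolsey's ratio for integer-valued submodular cover with $\tilde O(m+n/\epsilon^2)$ component calls.

## 1 Introduction

Many selection problems in machine learning have diminishing returns, and the greedy algorithm is the usual way to solve them. Its guarantees cover cardinality constraints, matroid intersections and covering problems, and it is exact for gross substitutes functions. All these guarantees follow from the fact that each iteration selects a best available element.

Let $V=[n]$ with $n\ge2$, and write $g(a|S)=F(S+a)-F(S)$ for the incremental gain. The function $F$ is monotone if all gains are non-negative, and submodular if $g(a|S)$ does not increase as $S$ grows. The basic problem is

$$\mathrm{OPT}_k=\max_{S\subseteq V,\ |S|\le k}F(S).\tag{1}$$

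In stochastic submodular maximization (SSM), $F(S)=\mathbb E_{z\sim P}[f(S;z)]$ with $f\in[0,1]$. An algorithm draws *samples* $z$ and makes *calls* to $f(S;z)$. We call $f(\cdot;z)$ a *realization*. Realizations are monotone and submodular in exemplar-based clustering, representative sampling and independent-cascade influence maximization.

Jawanpuria et al. (2024) pose iteration $i$ as a probably approximately correct (PAC) best-arm problem with error $\nu_i$. They solve these problems separately and optimize the policy $(\nu_i)$. Their bandit greedy (BG) algorithm makes $\tilde O(nk^3/\nu^2)$ calls. Its faster variant, BSG, compares only a random subset of the candidates in each iteration. This leaves open how much it really costs to make every greedy choice nearly correctly.

We answer this up to logarithmic factors for monotone submodular realizations. Our algorithm is called softmax bandit greedy (SBG).

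**1** Correctness and samples. With high probability, every choice of SBG is within $\epsilon\max\{g^*,1/k\}$ of the best gain $g^*$. It uses $\tilde O(k/\epsilon^2)$ samples in total. This part needs only monotone realizations (Section 3.2).

**2** Computational cost. If the realizations are also submodular, $\tilde O(n/\epsilon^2)$ calls suffice, on sets of size at most $3k$ (Section 3.3). The general theorems allow element costs and any down-closed constraint. They also have a version for finite sums (Section 3.4).

**3** Optimality. Meeting the same guarantee in the first iteration alone requires $\Omega(k/\epsilon^2)$ samples and $\Omega(n/\epsilon^2)$ calls in the worst case. With arbitrary realizations it requires $\Omega(nk^2/\epsilon^2)$ calls, so some assumption on them is necessary (Section 3.5).

Table 1: Cost for problem (1) at additive error $O(\nu)$, ignoring logarithms. BG spreads its error almost evenly over the iterations. SBG allows more error when the gain is large. The lower bounds concern the per-iteration guarantee of SBG, not the ratio $1-1/e$.

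| Algorithm | Realizations | Guarantee on | Samples | Calls |
|---|---|---|---|---|
| BG (Jawanpuria et al., 2024) | arbitrary | every iteration | $k^3/\nu^2$ | $nk^3/\nu^2$ |
| BSG (Jawanpuria et al., 2024) | arbitrary | final value | $k^3/\nu^2$ | $nk^2/\nu^2$ |
| Threshold greedy (Chen et al., 2023) | monotone | final value | – | $nk/\nu^3$ |
| SBG (**this work**) | monotone submodular | every iteration | $k/\nu^2$ | $n/\nu^2$ |
| Lower bound (**this work**) | monotone submodular | first iteration | $k/\nu^2$ | $n/\nu^2$ |

Section 4 gives applications. All proofs are in the appendix.

## 2 Related work

### 2.1 Submodular maximization

The classical analyses of greedy are due to Nemhauser et al. (1978), Fisher et al. (1978) and Wolsey (1982). Calinescu et al. (2011) allow approximate selections. Lazy evaluations (Minoux, 1978) and thresholds (Badanidiyuru & Vondrák, 2014) reduce the number of exact evaluations of $F$.

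### 2.2 Stochastic submodular maximization

**Continuous and bandit approaches.** Karimi et al. (2017) and Mokhtari et al. (2018) use stochastic gradients. Singla et al. (2016) combine greedy selection with adaptive sampling. Chen et al. (2023) analyze a noisy threshold greedy. With their multiplicative test, it performs $\tilde O(n/\nu)$ tests of $\tilde O(k/\nu^2)$ calls each. Tajdini et al. (2024) and Oki & Sakaue (2024) measure performance through the sum of the selection errors, under independent query noise.

**Finite sums.** For a sum of $m$ components, the worst-case sparsification and mini-batch methods of Rafiey & Yoshida (2022) and Schwartzman (2024) spend at least order $nm$ calls on preprocessing. Also, preserving values up to a factor $1\pm\epsilon$ does not preserve gains up to that factor.

**Structured objectives.** Cohen et al. (2014) and Cohen (2016) maintain sampled incidence lists across greedy iterations, using reverse access to a graph. Our lists follow this idea but are built from value calls. Zhang (2026) and Seddighin (2026) remove the factor $k$ from the running time of approximate influence maximization. BanditPAM and its successor (Tiwari et al., 2020; 2023) reproduce greedy $k$-medoids at a cost that depends on the gaps between arms.

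### 2.3 Best-arm identification and sample reuse

Finding an $\epsilon$-best arm at constant confidence takes $\Theta(n/\epsilon^2)$ pulls (Even-Dar et al., 2006; Mannor & Tsitsiklis, 2004). Reusing samples for adaptively chosen problems can overfit, and differential privacy limits this effect (Dwork et al., 2015; Bassily et al., 2016).

Gupta et al. (2010) showed that greedy with softmax selection has a privacy loss that does not grow with $k$, because the gains of each individual telescope. Our selection rule and the telescoping idea are theirs. We apply them to a sparse random encoding of the realizations, prove that all gain estimates stay accurate, and carry out the selections with nearly linearly many calls.

## 3 Proposed approach

Throughout, $F$ is monotone and submodular. A sample may be kept and evaluated on any sets. We write $g(B|S;z)=f(S\cup B;z)-f(S;z)$.

Let $\mathcal I$ be a known down-closed family of feasible sets, and let $c(a)\in[1,C]$ be known costs. Define the candidates, their densities, and the best density by

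$$\mathcal R(S)=\{a\notin S:S+a\in\mathcal I\},\qquad \rho(a|S)=\frac{g(a|S)}{c(a)},\qquad \rho^*(S)=\max_{a\in\mathcal R(S)}\rho(a|S).$$

Both $\mathcal R(S)$ and $\rho^*(S)$ are non-increasing in $S$.

A sequence $s_1,\dots,s_\ell$ with prefixes $S_i$ is **$(\epsilon,\tau)$-greedy** if $s_i\in\mathcal R(S_{i-1})$ for all $i$, $\mathcal R(S_\ell)=\emptyset$, and

$$\rho(s_i|S_{i-1})\ \ge\ \rho^*(S_{i-1})-\epsilon\max\{\rho^*(S_{i-1}),\tau\}\qquad\text{for every }i.\tag{2}$$

For problem (1) we take unit costs and $\tau=1/k$. We assume $\epsilon\in(0,1/2]$, $\tau\in(0,1]$ and $\delta\in(0,1)$. With a sufficiently large absolute constant $A$, set

$$\lambda=\Big\lceil A\log\frac{nC}{\epsilon\tau\delta}\Big\rceil,\qquad \beta=\frac{\epsilon}{30},\qquad \eta=\frac{\beta}{8\lambda},\qquad h=\frac{8\lambda^2}{\beta^2}.\tag{3}$$

The notation $\tilde O$ hides powers of $\lambda$.

### 3.1 Softmax bandit greedy (SBG)

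A *marked sample* is a pair $x=(z,\theta)$, where $z\sim P$ and the marks $\theta_a$, $a\in V$, are independent and uniform on $[0,1]$. For a collection $\Pi$ of marked samples, define

$$\chi_x(a|S)=\mathbf 1\Big[\theta_a<\frac{g(a|S;z)}{c(a)}\Big],\qquad N(a|S)=\sum_{x\in\Pi}\chi_x(a|S).$$

For monotone realizations and a fixed $S$, the indicator has mean $\rho(a|S)$. SBG works in phases. Each phase has an upper bound $u$ on the best density and uses one collection $\Pi$ for all its iterations.

---

**Algorithm 1** Softmax bandit greedy

Initialize $S=\emptyset$ and $u=1$. While $\mathcal R(S)\neq\emptyset$, run the following phase.

1. Draw a fresh collection $\Pi$ of marked samples, whose size is Poisson with mean $h/u$.
2. Draw $s\in\mathcal R(S)\cup\{\bot\}$ with probability proportional to $e^{\eta N(s|S)}$. The stop symbol $\bot$ has score $N(\bot|S)=0.4h$ and is omitted if $u\le\tau$.
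3. If $s=\bot$, halve $u$ and end the phase. Otherwise append $s$ to $S$, and return to Step 2 if $\mathcal R(S)\ne\emptyset$.

**Output:** the elements of $S$ in order.

---

### 3.2 Correctness and sample complexity of SBG

**Theorem 3.1.** *Suppose that every realization is monotone. With probability at least $1-\delta$, SBG outputs an $(\epsilon,\tau)$-greedy sequence and draws $O(\lambda^2/(\tau\epsilon^2))$ samples.*

*Proof.* See Section B.1. □

The bound does not depend on the length of the sequence. The difficulty is that $S$ depends on $\Pi$, and a union bound over all sets of size $k$ would cost another factor $k$. Instead, we use the fact that the gains of one realization sum to at most one along any sequence. Adding one sample therefore hardly changes the probability of the selected sequence. This gives an approximate Poisson identity for each count, from which concentration follows.

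The softmax cannot be replaced by plain empirical maximization.

**Proposition 3.2.** *There is a constant $C_0$ with the following property. For every large $k$, there is an instance of (1) with coverage realizations on which greedy, applied to the average of $M$ samples, is not $(1/4,1/k)$-greedy with probability at least $0.9$ whenever $C_0k\log k\le M\le k^2$.*

*Proof.* See Section C.2. □

### 3.3 Computational cost of SBG

**Theorem 3.3.** *Suppose that every realization is monotone and submodular. SBG can be implemented so that, with probability at least $1-\delta$, the conclusions of Theorem 3.1 hold and the number of calls is*

$$O\!\left(\frac{\lambda^7n}{\epsilon^2}+\frac{\lambda^3}{\tau\epsilon^2}\right).$$

*Each call is on a prefix of the output together with at most $\lceil2/\tau\rceil$ further elements.*

*Proof.* See Section B.2. □

Within a phase, each candidate has only $O(h)$ non-zero indicators. We find them by group testing with binary splitting (Hwang, 1972). By submodularity, no new ones appear as $S$ grows. We then draw from the softmax by lazy rejection sampling.

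Recounting a list after each rejection would give the rate $\epsilon^{-3}$. To obtain $\epsilon^{-2}$, we estimate decreases over dyadic time windows. This borrows from tree counters (Dwork et al., 2010) and multilevel Monte Carlo (Giles, 2008).

*Remark* 3.4. Suppose that in each iteration of exact greedy the best density exceeds all others by more than $\epsilon\max\{\rho^*,\tau\}$. Then (2) forces the output to be the exact greedy sequence. The theorems need no such gap.

### 3.4 SBG in the finite-sum setting

For a finite sum, importance sampling removes both the boundedness assumption and the term $1/\tau$.

**Theorem 3.5.** *Let $F=\sum_{z=1}^m f(\cdot;z)$ have monotone submodular components of arbitrary range. Let $\gamma\in(0,1]$, and define $\lambda$ with $\gamma$ in place of $\tau$. With probability at least $1-\delta$, a variant of SBG outputs an $(\epsilon,\gamma\rho^*(\emptyset))$-greedy sequence using $O(\lambda^2m+\lambda^7n/\epsilon^2)$ component calls.*

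*Proof.* See Section B.3. □

### 3.5 Lower bounds

A *facility-location realization* has the form $f(S;z)=\max_{a\in S}\mathrm{sim}(a,z)$, with similarities in $[0,1]$ and $f(\emptyset;z)=0$.

**Theorem 3.6.** *Let $\epsilon\le1/8$, and take unit costs and a cardinality constraint $k\ge1$. Consider an algorithm whose first element satisfies (2) with probability at least $2/3$ for every unknown distribution $P$. In the worst case:*

1. *For facility-location realizations, it needs $\Omega(1/(\tau\epsilon^2))$ samples and $\Omega((n+1/\tau)/\epsilon^2)$ calls. If it reads individual similarities instead, it needs $\Omega(n/(\tau\epsilon^2))$ of them.*
2. *For arbitrary realizations with a monotone submodular mean, it needs $\Omega(1/(\tau\epsilon)^2)$ samples and $\Omega(n/(\tau\epsilon)^2)$ calls.*

*Proof.* See Section C.1. □

SBG can be cut off at its stated budgets, so part 1 shows that Theorems 3.1 and 3.3 are optimal up to logarithms.

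## 4 Applications

**Maximization.** Let $\nu_i$ be the best available gain in iteration $i$ minus the gain of the selected element.

**Corollary 4.1.** *Assume monotone submodular realizations, unit costs, and feasible sets of size at most $k\le n$. For $\nu\in(0,1]$, run SBG with $\epsilon=\nu/3$ and $\tau=1/k$. With probability at least $1-\delta$, it uses $\tilde O(k/\nu^2)$ samples and $\tilde O(n/\nu^2)$ calls, and $\sum_i\nu_i\le\nu$. On this event:*

1. *Under a cardinality constraint, $F(S_j)\ge(1-1/e)\mathrm{OPT}_j-\nu$ for all $j\le k$. If $F$ is gross substitutes, then $F(S_k)\ge\mathrm{OPT}_k-\nu$.*
2. *If $\mathcal I$ is a $p$-system, the output has value at least $\max_{S\in\mathcal I}F(S)/(p+1)-\nu$.*

In the terminology of Jawanpuria et al. (2024), SBG implements a data-dependent policy with total error $\nu$.

**Exemplar-based clustering.** Scale distances to $[0,1]$ and set $\mathrm{sim}=1-\mathrm{dist}$. A call on a large set now involves many distances, so we count distances separately.

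**Corollary 4.2.** *For facility-location realizations and a cardinality constraint, the guarantee of Corollary 4.1 is obtained with $\tilde O(nk/\nu^2)$ similarity evaluations and unit-cost arithmetic operations.*

BG and BSG use $\tilde O(nk^3/\nu^2)$ and $\tilde O(nk^2/\nu^2)$ evaluations. By Theorem 3.6, our bound is optimal up to logarithms for guarantee (2) with general similarities and a sampled target distribution.

**Submodular cover.** Here one seeks a cheapest set $S$ with $F(S)=F(V)$. The logarithmic ratio relies on accurate choices even when the remaining gains are tiny.

**Corollary 4.3.** *Let $F$ be a non-constant, integer-valued sum of $m$ monotone submodular components, and let $d=\max_ag(a|\emptyset)$. With probability at least $1-\delta$, one can find a cover of cost at most $(1+\ln d)/(1-\epsilon)$ times the optimum using $(m+n/\epsilon^2)\,\mathrm{polylog}(nCd/(\epsilon\delta))$ component calls.*

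The corollaries are proved in Section D.

## 5 Conclusion

For monotone submodular realizations, all the best-arm problems in a greedy run have nearly the same worst-case complexity as one of them. This holds for samples, for function calls, and for similarity evaluations in facility location.

The constants and logarithmic powers are large, and we make no empirical claim. When realizations are monotone but not submodular, we determine the number of samples up to logarithms, but not the number of calls.

# Appendix

## A Organization

Section B analyzes SBG, Section C proves the negative results, and Section D derives the applications.

## B Proofs related to the SBG algorithm

We analyze one phase conditionally on its past, in a form that also covers finite sums. The phase starts at a feasible set $S_0$, with $u\ge\rho^*(S_0)$. In this section, $S_j$ is the set after the phase has added $s_1,\dots,s_j$.

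The phase uses a distribution $P'$, weights $w(z)>0$ and a number $W>0$. We require that $p_z(a|S)=g(a|S;z)/(c(a)w(z))$ has two properties.

- **(P1)** $W\,\mathbb E_{z\sim P'}[p_z(a|S)]=\rho(a|S)$ for all feasible $S\supseteq S_0$ and $a\in\mathcal R(S)$.
- **(P2)** For every $z$ and every feasible continuation of $S_0$, the numbers $p_z(s_j|S_{j-1})$ are non-negative and sum to at most one.

Marked samples use $z\sim P'$ and $\chi_x(a|S)=\mathbf 1[\theta_a<p_z(a|S)]$. The size of $\Pi$ is Poisson with mean $M=hW/u$. For a fixed $S\supseteq S_0$ and $a\in\mathcal R(S)$, the count $N(a|S)$ has mean

$$\mu(a|S)=h\rho(a|S)/u\le h.$$

Algorithm 1 is the case $P'=P$ and $w=W=1$. There, (P2) holds because realizations are monotone, $f\in[0,1]$ and $c\ge1$.

We call a probability *negligible* if it is at most $e^{-\lambda}$ times a fixed polynomial in $n$, $M$, $1/\epsilon$ and $\lambda$.

### B.1 Proof of Theorem 3.1

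**Lemma B.1.** *Fix $i\ge0$ and $a\in V$. Let $E$ be the event that the phase adds at least $i$ elements and $a\in\mathcal R(S_i)$. Then*

$$\mathbb P\big[E,\ |N(a|S_i)-\mu(a|S_i)|\ge4\beta h\big]\le(2+2M/\beta)e^{-\lambda}.$$

*Proof.* Write $N=N(a|S_i)$ and $\mu=\mu(a|S_i)$. Both are random.

*Step 1: a Poisson identity.* Let $\pi_j$ be the softmax distribution of draw $j$. For a further marked sample $x$, put

$$q_j(x)=\sum_{b\in\mathcal R(S_{j-1})}\pi_j(b)\,\chi_x(b|S_{j-1}).$$

Given $\Pi$, a continuation $\sigma=(s_1,\dots,s_i)$ has probability $L_\sigma(\Pi)=\prod_{j\le i}\pi_j(s_j)$. Adding $x$ to $\Pi$ multiplies this probability by

$$r_x=\prod_{j\le i}\frac{e^{\eta\chi_x(s_j|S_{j-1})}}{1+(e^\eta-1)q_j(x)}.$$

Let $X$ be an independent marked sample. Mecke's formula (Last & Penrose, 2017, Theorem 4.1) states that

$$\mathbb E\sum_{x\in\Pi}H(x,\Pi)=M\,\mathbb E[H(X,\Pi+X)]\qquad\text{for all }H\ge0.$$

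Let $\phi\ge0$. Apply the formula to $H=L_\sigma(\Pi)\chi_x(a|S_i)\phi(N,\mu)$, and sum over the continuations $\sigma$ for which $E$ holds. This gives

$$\mathbb E[\mathbf 1_E\,N\phi(N,\mu)]=\mathbb E[\mathbf 1_E\,\Lambda\,\phi(N+1,\mu)],\qquad \Lambda=M\,\mathbb E_X[\chi_X(a|S_i)\,r_X].\tag{4}$$

With $\Lambda=\mu$, this would be the Chen–Stein identity for the Poisson law (Chen, 1975).

*Step 2: $\Lambda$ is close to $\mu$.* Define

$$K=\sum_{j\le i}\chi_X(s_j|S_{j-1}),\qquad Q=\sum_{j\le i}q_j(X).$$

Here $\chi_X(\bot|\cdot)=0$, and terms after the end of the phase are zero.

Condition on the run and on the $z$-component of $X$. The terms of $K$ use distinct marks, so they are independent. By (P2), the conditional mean of $e^{tK}$ is at most $\exp(e^t-1)$ for $t\ge0$. On $E$, the indicator $\chi_X(a|S_i)$ uses yet another mark. Since $r_X\le e^{\eta K}$,

$$\Lambda\le\mu\exp(e^\eta-1)\le\mu+\beta h.\tag{5}$$

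For the other direction, condition on $\Pi$, $X$ and the first $j-1$ draws. The $j$-th term of $K$ equals one with probability $q_j(X)$. Since $1-q/2\le e^{-q/2}$, successive conditioning gives $\mathbb E[2^{-K}e^{Q/2}]\le1$. Also $\mathbb E[2^K]\le e$. Cauchy–Schwarz yields $\mathbb E[e^{Q/4}]\le\sqrt e$, so

$$\mathbb P[Q>4\lambda]\le2e^{-\lambda}.$$

If $Q\le4\lambda$, then $r_X\ge e^{-2\eta Q}\ge1-\beta$. Put $Z=M\,\mathbb P_X[Q>4\lambda]$. Then

$$\Lambda\ge\mu-\beta h-Z\quad\text{on }E,\qquad \mathbb E[Z]\le2Me^{-\lambda}.\tag{6}$$

*Step 3: upper tail.* Let $T_+(t)=\mathbb P[E,\ N\ge\mu+t]$. For $t\ge2\beta h$, use $\phi(y,\mu)=\mathbf 1[y\ge\mu+t]/y$ in (4), with $\phi=0$ where the indicator vanishes. When $N+1\ge\mu+t$, inequality (5) and $\mu\le h$ give

$$\frac{\Lambda}{N+1}\le\frac{\mu+\beta h}{\mu+2\beta h}\le1-\frac\beta2.$$

Hence $T_+(t)\le(1-\beta/2)T_+(t-1)$. Iterating $\lfloor2\beta h\rfloor\ge\beta h$ times gives

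$$T_+(4\beta h)\le e^{-\beta^2h/2}\le e^{-\lambda}.$$

*Step 4: lower tail.* Let $T_-(t)=\mathbb P[E,\ N\le\mu-t]$. For $t\ge2\beta h+1$, use

$$\phi(y,\mu)=\frac{\mathbf 1[\mu\ge t,\ y\le\mu-t+1]}{\mu-\beta h}.$$

The denominator is at least one where $\phi\ne0$, and $N\le\mu-t$ implies $\mu\ge t$. By (6), the right side of (4) is at least $T_-(t)-\mathbb E[Z]$. Every non-zero term on the left side satisfies

$$\frac{N}{\mu-\beta h}\le\frac{\mu-2\beta h}{\mu-\beta h}\le1-\beta.$$

Hence $T_-(t)\le(1-\beta)T_-(t-1)+\mathbb E[Z]$. Iterating $\lfloor2\beta h\rfloor$ times gives $T_-(4\beta h)\le e^{-\lambda}+2Me^{-\lambda}/\beta$. Adding the two tails proves the lemma. □

**Lemma B.2.** *Except with negligible probability, all of the following hold.*

1. *$N(a|S_0)\le2h$ for every candidate $a$.*
2. *Every added element has density within $0.3\epsilon u$ of the best. If $\bot$ is offered, this error is also at most $\epsilon$ times the best density.*
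3. *If $\bot$ is drawn at $S$, then $\rho^*(S)\le u/2$.*

*Proof.* By Lemma B.1 and a union bound over $(i,a)$, we may assume that all counts along the run are within $4\beta h$ of the corresponding $\mu$. This gives part 1.

A draw has a score more than $\beta h$ below the maximum with probability at most $(n+1)e^{-\eta\beta h}=(n+1)e^{-\lambda}$. There are at most $n+1$ draws, so we may exclude this event too.

Let $\mu^*=h\rho^*(S)/u$. If $s$ is added at $S$, then

$$\mu(s|S)\ge\mu^*-9\beta h=\mu^*-0.3\epsilon h.$$

If $\bot$ was offered, then also $\mu^*\ge\mu(s|S)\ge0.4h-5\beta h\ge0.3h$. This gives part 2. If $\bot$ is drawn, then $\mu^*\le0.4h+5\beta h\le h/2$, which is part 3. □

We now prove the theorem. Initially $\rho^*(\emptyset)\le1=u$, and part 3 preserves the condition $u\ge\rho^*$. The first phase with $u\le\tau$ is the last one, so part 2 gives (2) in every iteration.

Every phase has $u>\tau/2$. Thus there are $O(\lambda)$ phases, and their Poisson means sum to at most $4h/\tau$. The number of samples exceeds $8h/\tau$ with probability at most $e^{-h}$. The total failure probability is at most $\mathrm{poly}(n,1/\tau,1/\epsilon,\lambda)e^{-\lambda}$, which is below $\delta$ for large $A$. □

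### B.2 Proof of Theorem 3.3

We show that a phase can be implemented with

$$O(\lambda M+\lambda^6n/\epsilon^2)\tag{7}$$

calls, except with negligible probability. For $a\in\mathcal R(S_0)$, let $\mathcal L_a=\{x\in\Pi:\chi_x(a|S_0)=1\}$.

**Lemma B.3.** *All lists $\mathcal L_a$ can be found exactly. Except with probability $e^{-\lambda}$, this takes $O(\lambda M+\lambda^2nh)$ calls.*

*Proof.* Fix $x=(z,\theta)$ and put $y_a=c(a)\theta_a$. We must find the candidates with $g(a|S_0;z)/w(z)>y_a$.

Evaluate $f(S_0;z)$, and test candidates with $y_a<1/n$ individually. Their expected number is at most one. Put the others into $J=\lfloor\log_2(nC)\rfloor+1$ buckets $\{a:t\le y_a<2t\}$, where $t=2^j/n$ and $0\le j<J$. Cut the buckets into at most $J+nu/W$ blocks in total, each of size at most $\lceil W/u\rceil$.

For a block $B$ in bucket $t$, evaluate $g(B|S_0;z)/w(z)$. If it is at most $t$, discard $B$. By monotonicity, this loses no wanted candidate. Otherwise, decide a singleton directly, or split a larger block into halves and recurse.

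The blocks that are split at a given depth are disjoint. By submodularity, their number in bucket $t$ is at most

$$\sum_{a\in\text{bucket }t}\frac{g(a|S_0;z)}{w(z)\,t}.$$

Candidate $a$ enters this bucket with probability at most $t/c(a)$, independently of $z$. By (P1), the expectation of the sum is at most $nu/W$. There are $J$ buckets and at most $J$ splitting depths. So one sample needs $O(J+J^2nu/W)$ calls in expectation, and the total $Y$ has mean $O(JM+J^2nh)$.

One sample never needs more than $2n$ calls. The Poisson generating function therefore gives

$$\mathbb E[e^{Y/(2n)}]\le\exp\big((e-1)\mathbb E[Y]/(2n)\big).$$

Hence $Y\le2\mathbb E[Y]+2n\lambda$ except with probability $e^{-\lambda}$. □

Call $x\in\mathcal L_a$ *alive* at $S$ if $\chi_x(a|S)=1$. This can be tested with two calls. By submodularity of the realization, an indicator that is zero stays zero as $S$ grows. Thus $N(a|S)$ is the number of alive entries of $\mathcal L_a$. By Lemma B.2, we may assume $|\mathcal L_a|\le2h$.

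**Lemma B.4.** *Fix $a$, and consider at most $R<2^\lambda$ adaptive requests at nested sets $S_0=T_0\subseteq T_1\subseteq\cdots$. There is a counter with the following properties, except with probability $4Re^{-\lambda}$. It answers request $j$ with a number in $[N(a|T_j),\,N(a|T_j)+1/\eta]$, and its first $j$ answers take $O(\lambda^4h+\lambda^3j/\epsilon)$ calls.*

*Proof.* Let $v=1/(2\eta\lambda)=4/\beta$. At request $j$, let $j'$ be $j$ with its lowest binary one removed. We estimate

$$d_j=N(a|T_{j'})-N(a|T_j)$$

within $v$. This is the number of entries alive at $T_{j'}$ but not at $T_j$.

Draw $q$ entries uniformly with replacement, and multiply the observed fraction of such entries by $|\mathcal L_a|$. By Bernstein's inequality, except with probability $2e^{-\lambda}$, the error is at most

$$\sqrt{2d_j\kappa}+\kappa,\qquad\text{where }\kappa=2h\lambda/q.$$

First take the least $q$ with $\kappa\le v$. The resulting estimate $\tilde d$ has error at most $d_j/2+2v$. So $D=2\tilde d+4v$ satisfies $\max\{d_j,4v\}\le D\le3d_j+8v$. Then draw again, with the least $q$ for which $\kappa\le v^2/(8D)$. The new estimate $\hat d_j$ has error at most $v$. Since $h/v^2=\lambda^2/2$, the two stages take $O(\lambda^3(d_j+v))$ calls. Both use fresh randomness, so these bounds hold for adaptive requests.

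Set $e_0=|\mathcal L_a|$ and $e_j=e_{j'}-\hat d_j$. The index $j$ has at most $\lambda$ binary ones, so $|e_j-N(a|T_j)|\le1/(2\eta)$. Answer $e_j+1/(2\eta)$.

The windows $(j',j]$ have at most $\lambda$ different lengths, and windows of equal length are disjoint. Hence $\sum_jd_j\le2h\lambda$, which gives the cost. □

**Drawing from the softmax.** Throughout the phase, maintain bounds $U_a\ge N(a|S)$. Initially $U_a=|\mathcal L_a|$, and always $U_\bot=0.4h$. To make one draw, repeat the following trial until a symbol is accepted.

1. Propose an available symbol $a$ with probability proportional to $e^{\eta U_a}$. Accept $\bot$ immediately.
2. Request an answer $\hat N$ from the counter of $a$, and put $U'=\min\{U_a,\hat N\}$.
3. With probability $e^{-\eta(U_a-U')}$, count $N(a|S)$ exactly, and then accept $a$ with probability $\min\{1,e^{-\eta(U'-N(a|S))}\}$.
4. Set $U_a=U'$.

First consider an ideal run, in which every invalid counter answer is replaced by the exact count. Given the entire past, a trial proposes and accepts $a$ with probability

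$$e^{\eta N(a|S)}\Big/\sum_be^{\eta U_b}.$$

The denominator does not depend on $a$. So the accepted symbol has exactly the softmax distribution, and Lemma B.2 applies to the ideal run.

A trial with $U_a-N(a|S)>2/\eta$ lowers $U_a$ by at least $1/\eta$. There are at most $2nh\eta$ such trials. Every other trial is accepted with probability at least $e^{-2}$. Every exact count leads to acceptance with probability at least $e^{-1}$. Except with probability $2(n+1)e^{-\lambda}$, each draw therefore uses at most $8\lambda$ trials of the second kind and at most $3\lambda$ exact counts.

On this event, the phase makes $O(n\lambda/\epsilon)$ requests, which is less than $2^\lambda$ for large $A$. By Lemma B.4, no answer needs replacing except with negligible probability. The actual run then equals the ideal run. The counters cost $O(n\lambda^4h+n\lambda^4/\epsilon^2)$ calls, and the exact counts cost $O(n\lambda h)$. Together with Lemma B.3, this proves (7).

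Summing (7) over $O(\lambda)$ phases with $\sum M\le4h/\tau$ gives the stated bound. The total failure probability is again below $\delta$ for large $A$. Finally, every block has size at most $\lceil1/u\rceil\le\lceil2/\tau\rceil$. □

### B.3 Proof of Theorem 3.5

At the start of each phase, split $\mathcal R(S_0)$ into cost classes $B_l=\{a:2^l\le c(a)<2^{l+1}\}$. With $O(m\log(2C))$ calls, compute

$$w(z)=\sum_l2^{-l}g(B_l|S_0;z),\qquad W=\sum_{z=1}^mw(z).$$

If $W=0$, all remaining candidates have zero gain, and any maximal continuation is greedy. Otherwise take $P'(z)=w(z)/W$. Components with $w(z)=0$ contribute no gain, so (P1) holds.

Along any continuation, the gains in component $z$ of the elements selected from $B_l$ sum to at most $g(B_l|S_0;z)$. This follows from submodularity and monotonicity. These elements cost at least $2^l$, so (P2) holds.

We also have

$$\rho^*(S_0)\le W\le2n\rho^*(S_0).$$

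The first inequality follows from (P1) and (P2). The second follows by bounding the gain of each class by the sum of its singleton gains.

Let $W_0$ be the initial value of $W$. Start with $u=W_0$, and omit $\bot$ once $u\le\gamma W_0/(2n)$. At that point $u\le\gamma\rho^*(\emptyset)$, so Lemma B.2 gives the required guarantee.

There are $O(\log(n/\gamma))=O(\lambda)$ phases. As long as $u\ge\rho^*$, each has $M\le2nh$. Summing (7) and the cost of the weights gives the bound on calls. The total failure probability is below $\delta$ for large $A$. □

## C Proofs of the negative results

### C.1 Proof of Theorem 3.6

We use the standard change of measure for bandits. A sample $z$ consists of $n$ independent bits. Under $\mathbb P_0$, all have mean $p$. Under $\mathbb P_a$, bit $a$ has mean $p'=p+2\epsilon\tau$. Put

$$\kappa=\frac{(p'-p)^2}{p'(1-p')}\ \ge\ \mathrm{KL}\big(\mathrm{Ber}(p)\,\|\,\mathrm{Ber}(p')\big).$$

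Suppose that a procedure reads $R$ distinct bits and outputs $a$ with probability at least $2/3$ under each $\mathbb P_a$. The chain rule, Pinsker's inequality and Jensen's inequality give

$$\frac23\le\frac1n+\sqrt{\frac{\kappa\,\mathbb E_0[R]}{2n}},\qquad\text{so}\qquad \mathbb E_0[R]\ge\frac{n}{18\kappa}.\tag{8}$$

*Part 1.* Take $p=\tau/2$ and $\mathrm{sim}(a,z)=z_a$. All gains are at most $\tau$, so (2) permits error only $\epsilon\tau$. It therefore forces $s_1=a$ under $\mathbb P_a$. Since $\kappa\le32\epsilon^2\tau$, inequality (8) requires $\Omega(n/(\tau\epsilon^2))$ similarities.

A sample holds $n$ bits, so $\Omega(1/(\tau\epsilon^2))$ samples must be examined. This also takes at least that many calls.

A call on $S$ can be simulated by reading unread bits of $S$ until a one is known or $S$ is exhausted. Under $\mathbb P_0$, this reads at most $1/p$ new bits in expectation. Hence $\Omega(n/\epsilon^2)$ calls are needed as well.

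*Part 2.* Take $p=1/4+\tau/4$, and define

$$f(\emptyset;z)=\tfrac14,\qquad f(\{a\};z)=z_a,\qquad f(S;z)=\tfrac14+\tfrac\tau2\quad\text{for }|S|\ge2.$$

The mean gains lie in $[\tau/4,\tau/2]$ at the empty set and in $[0,\tau/4]$ at singletons. They vanish afterwards. So $F$ is monotone and submodular, and (2) again forces $s_1=a$. Now $\kappa\le22\epsilon^2\tau^2$. A call reads at most one bit and a sample holds $n$ bits, so (8) gives both bounds. □

### C.2 Proof of Proposition 3.2

Divide the population into regions $Z_1,\dots,Z_{k-1}$ of mass $1/k$ each, a target region of mass $3/(4k)$, and a decoy region of mass $1/(4k)$. Cut the target into $3k$ equal cells. For each region $Z_j$ and each cell, include an element covering their union. Include one more element covering the target and one covering the decoy. Let $f(S;z)$ indicate whether $S$ covers $z$.

For large $C_0$, Chernoff's bound shows that, with probability at least $0.9$, all $k+1$ regional sample counts are within ten percent of their means. Each $Z_j$ then holds more samples than the target or the decoy. The target holds at most $0.825M/k\le k-1$ samples.

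In each of the first $k-1$ iterations, empirical greedy therefore covers a new region $Z_j$. It also covers a new target sample whenever one remains. After these iterations, only the decoy has positive empirical gain, so it is selected.

The true gain of the decoy is $1/(4k)$. At least $2k+1$ target cells are uncovered, so the target element has true gain above $1/(2k)$. The error exceeds $1/(4k)$, which is all that (2) permits here. □

## D Proofs of the applications

**Corollary 4.1.** Write $g_i^*=\rho^*(S_{i-1})$. The selected gains sum to at most one, so $\sum_ig_i^*\le1+\sum_i\nu_i$. By (2),

$$\sum_i\nu_i\le\epsilon\Big(1+\sum_ig_i^*\Big)\le\epsilon\Big(2+\sum_i\nu_i\Big).$$

Hence $\sum_i\nu_i\le2\epsilon/(1-\epsilon)\le\nu$. The resource bounds follow from Theorem 3.3 and $k\le n$.

For part 1, submodularity gives

$$\mathrm{OPT}_j-F(S_i)\le(1-1/j)\big(\mathrm{OPT}_j-F(S_{i-1})\big)+\nu_i.$$

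Iterating up to $i=j$ proves the first claim. The second follows from the robustness theorem of Oki & Sakaue (2024, Section 3): for gross substitutes $F$, every sequence satisfies $F(S_k)\ge\mathrm{OPT}_k-\sum_i\nu_i$.

For part 2 we use the classical charging argument. In a $p$-system, any two maximal feasible subsets of a given set differ in size by at most a factor $p$. Let $O$ be optimal. For $o\in O\setminus S_\ell$, let $i(o)$ be the last iteration in which $o$ is a candidate. The set $S_i$ is maximal feasible in $V\setminus\mathcal R(S_i)$, so at most $pi$ of these elements have $i(o)\le i$. Since $g_i^*$ is non-increasing,

$$F(O)-F(S_\ell)\le\sum_og^*_{i(o)}\le p\sum_ig_i^*\le p\big(F(S_\ell)+\nu\big).$$

Rearranging proves the claim. □

**Corollary 4.2.** Evaluate all $n$ similarities for each of the $\tilde O(k/\nu^2)$ samples, and build the lists directly. Store $f(S_i;z)$ for each prefix and each sample. This takes $O(k)\le O(n)$ further operations per sample. An entry of a list can now be tested at any prefix in constant time. A binary tree over the weights $e^{\eta U_a}$ supports proposals and updates in $O(\log n)$ time. By Section B.2, the remaining work is $\tilde O(n/\nu^2)$. □

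**Corollary 4.3.** Compute $D=F(V)-F(\emptyset)$, which lies in $[d,nd]$. Apply Theorem 3.5 with $\mathcal I=2^V$ and $\gamma=1/(CD)$. Every positive density is at least $1/C\ge\gamma\rho^*(\emptyset)$. Thus, until a cover is reached, each selected density is at least $1-\epsilon$ times the best. Find the first covering prefix $S_\ell$ by binary search, with $O(m\log n)$ calls.

The rest is Wolsey's argument. Put $y_0=0$, $y_i=1/\rho^*(S_{i-1})$ and $r_i=F(V)-F(S_i)$. The $y_i$ are non-decreasing. For any cover $O$, we have $r_i\le\sum_{o\in O}g(o|S_i)$. Summing by parts twice gives

$$
\begin{aligned}
(1-\epsilon)\sum_{i\le\ell}c(s_i)
&\le\sum_{i\le\ell}y_i(r_{i-1}-r_i)
=\sum_{i\le\ell}(y_i-y_{i-1})\,r_{i-1}\\
&\le\sum_{o\in O}\sum_{i\le\ell}y_i\big(g(o|S_{i-1})-g(o|S_i)\big).
\end{aligned}
$$

Each non-zero term has $y_i\le c(o)/g(o|S_{i-1})$. The gains of $o$ are non-increasing integers bounded by $d$. So its inner sum is at most $c(o)\sum_{j\le d}1/j\le c(o)(1+\ln d)$. □
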